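\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Value of Adaptivity in Constructing\\ Convex Approximation Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex approximation sets for multiobjective optimization problems are computed by calling an exact or approximate solver for the weighted sum scalarization. Existing algorithms either fix all weight vectors in advance or choose them one after the other. We determine, up to a constant factor, how many calls are needed if they have to be made in $r$ parallel rounds.

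Consider minimization problems with a fixed number~$d$ of objectives whose positive values differ by a factor of at most~$2^L$, and a black-box solver with bounded approximation ratio $\alpha\ge1$. For small $\eps$ and $L\ge\log_2(1/\eps)$, the optimal expected number of calls of a randomized $r$-round algorithm that computes a $((1+\eps)\alpha)$-convex approximation set is
\[
\Theta\left(\left(\frac{L}{\sqrt\eps}\cdot\min\left\{\Big(\frac1\eps\Big)^{\frac{1}{2^{r+1}-2}},\ \Big(1+\frac{\alpha-1}{\eps}\Big)^{\frac{1}{2^{r+1}-4}}\right\}\right)^{d-1}\right).
\]
The constants do not depend on~$r$, and the second term of the minimum is omitted for $r=1$. Thus, with an exact solver, two rounds match every sequential algorithm up to a constant factor. For every fixed $\alpha>1$, each additional round lowers the exponent of $1/\eps$, and matching sequential algorithms takes $\log_2\log_2(1/\eps)+O(1)$ rounds. For maximization problems, both bounds hold without the factor~$L$, the upper bound with one additional round.
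\end{abstract}

\noindent\textbf{Keywords:} Multiobjective Optimization; Convex Approximation Sets; Adaptivity; Oracle Complexity

\section{Introduction}

An optimization problem with several conflicting objectives usually has far too many efficient solutions to list them all. A \emph{convex approximation set} is a small substitute: every feasible image is matched, up to a given factor in each objective, by a convex combination of images of solutions in the set. Equivalently, the set contains an approximate solution for every weighted sum of the objectives. Such sets can be constructed from any exact or approximate solver for the \emph{weighted sum scalarization}. Since a single call to this solver may be expensive, the number of calls is the natural measure of cost.

There are two established ways to choose the weight vectors. Grid algorithms fix them in advance \citep{Dia11,HHRT22}. They need many calls, but all calls can be made in parallel. \citet{HRT25} instead choose each weight vector based on the solutions found so far. Given a solver with ratio~$\alpha$, their algorithm returns a $((1+\eps)\alpha)$-convex approximation set, and it is much faster than the grid algorithms in their experiments. However, it is sequential, and the bound proved for its number of calls is still the size of the grid.

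This leaves open what adaptivity is worth, how much of it is needed, and whether the answer depends on the quality of the solver. In this article, we answer these questions in the worst case by studying algorithms that call the solver in $r$ rounds, where the weight vectors of a round may depend on the results of all earlier rounds.

\subsection{Related Literature}

General approximation methods for multiobjective problems go back to \citet{PY00}. \citet{DY08} introduce convex approximation sets and relate their efficient computation to the weighted sum scalarization. Solvers with an arbitrary ratio~$\alpha$ are used by \citet{BHRTV22} for one parameter and by \citet{HHRT22} for any fixed number of parameters. In the notation of the abstract, the algorithms of \citet{HHRT22} and \citet{HRT25} make $O((L/\eps)^{d-1})$ calls. An adaptive algorithm for general linear-parametric problems is given by \citet{NRTW26}. For two objectives, \citet{DDY16} compare the number of calls of the sequential Chord algorithm with the optimum of the given instance.

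In convex geometry, it is classical that $O(\eps^{-(d-1)/2})$ vertices or facets suffice to approximate a convex body of unit diameter in $\R^d$ within Hausdorff distance~$\eps$ \citep{Dud74,BI75}. Sequential algorithms with an exact oracle that attain this order are analyzed by \citet{Rot92} in the plane and by \citet{LBK04} in higher dimensions. Non-adaptive methods based on the support function do not attain it \citep{Kam18}. These results concern the two extreme degrees of adaptivity. We are not aware of earlier bounds for a prescribed number of rounds in between. In other settings, exponents of the type found here and doubly logarithmic numbers of rounds arise in parallel maximum finding \citep{Val75} and in batched bandit problems \citep{PRCS16}.

Our proofs use three known ideas. The first is a change of variables by the gradient of a logarithmic Laplace transform, as used by \citet{Kla06}. We apply it to prove an integral inequality that is closely related to the bound of \citet{AAFM22} on the number of Macbeath regions of a given volume. The second is the random sampling technique of \citet{CS89}. The third is the packing argument behind economic cap coverings \citep{ELR70,BL88}.

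\subsection{Our Contribution}

Throughout, the number $d\ge2$ of objectives and an upper bound $\bar\alpha$ on the ratio of the solver are fixed. Positive objective values lie in $[\LB,\UB]$, and $L:=\log_2(\UB/\LB)$. We set
\begin{equation}\label{eq:H}
R:=1+\frac{\alpha-1}{\eps},\qquad H_1:=\eps^{-1/2},\qquad
H_r:=\min\Big\{\eps^{-\frac{1}{2^{r+1}-2}},\ R^{\frac{1}{2^{r+1}-4}}\Big\}\quad(r\ge2).
\end{equation}
Our main result concerns randomized algorithms that access the instance only through the solver, see Definition~\ref{def:rounds}.

\begin{theorem}\label{thm:main}
There are constants $c,C,\eps_0>0$ that depend only on $d$ and $\bar\alpha$ such that the following holds for $d$-objective minimization problems whenever $1\le\alpha\le\bar\alpha$, $0<\eps\le\eps_0$, $L\ge\log_2(1/\eps)$, and $r\ge1$.
\begin{enumerate}
\item[(a)] Some $r$-round algorithm always returns a $((1+\eps)\alpha)$-convex approximation set and makes at most $C(LH_r/\sqrt\eps)^{d-1}$ calls in expectation.
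\item[(b)] Every $r$-round algorithm that returns such a set with probability at least $1/2$ for all instances and solvers makes at least $c(LH_r/\sqrt\eps)^{d-1}$ calls in expectation for some instance and solver.
\end{enumerate}
For maximization problems, both statements hold without the factor~$L$, where the algorithm in (a) uses one additional round of $d$ calls.
\end{theorem}

In the two most important cases, the optimal number of calls for minimization problems is $\Theta((L/\eps^{\theta})^{d-1})$ with the following exponents~$\theta$:
\begin{center}
\begin{tabular}{l|ccccc}
number of rounds & $1$ & $2$ & $3$ & $4$ & $r\ge2$\\ \hline
$\alpha=1+O(\eps)$ & $1$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
fixed $\alpha>1$ & $1$ & $2/3$ & $4/7$ & $8/15$ & $2^{r-1}/(2^r-1)$
\end{tabular}
\end{center}
Hence, the multiplicative grid is optimal among non-adaptive algorithms, and unlimited adaptivity yields the exponent~$1/2$ familiar from convex geometry. The main content of the theorem lies in between. With an exact solver or an approximation scheme, looking at the results \emph{once} gives the full worst-case benefit of adaptivity, for every fixed number of objectives. With a black-box solver of ratio $3/2$ or~$2$, which are the ratios in the experiments of \citet{HRT25}, no constant number of rounds does. Randomization saves at most a factor $O(\log(1/\eps))$ in the number of calls (Corollary~\ref{cor:det}).

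Section~\ref{sec:prelim} fixes the model. In Section~\ref{sec:found}, we bound the volume of the weight vectors that remain uncertified after a round of random calls. Section~\ref{sec:alg} presents the algorithms and proves Theorem~\ref{thm:main}(a). Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b).

\section{Preliminaries}\label{sec:prelim}

An instance of a $d$-objective minimization or maximization problem consists of a set $X$ of feasible solutions and objective functions $f=(f_1,\dots,f_d)$. Only the image set $Y=f(X)$ matters in the following, so we identify solutions with their images.

\begin{assumption}
The set $Y$ is nonempty and finite, and $Y\subseteq(\{0\}\cup[\LB,\UB])^d$ for known numbers $0<\LB\le\UB$.
\end{assumption}

The condition $L\ge\log_2(1/\eps)$ can always be met by increasing~$\UB$. A \emph{weight vector} is a nonzero vector $\lambda\in\R^d$ with nonnegative components.

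\begin{definition}
Let $\beta\ge1$. In a minimization (maximization) problem, $y\in Y$ is a \emph{$\beta$-approximation for $\lambda$} if $\lambda^\top y\le\beta\lambda^\top y'$ (if $\beta\lambda^\top y\ge\lambda^\top y'$) for all $y'\in Y$. A subset of $Y$ is a \emph{$\beta$-convex approximation set} if it contains a $\beta$-approximation for every weight vector.
\end{definition}

This is equivalent to the definition by convex combinations \citep[Proposition~2.9]{HRT25}.

\begin{definition}\label{def:rounds}
An \emph{$\alpha$-solver} is a map that assigns to each weight vector $\lambda$ an $\alpha$-approximation for~$\lambda$. An \emph{$r$-round algorithm} knows $d,\alpha,\eps,\LB$, and $\UB$ and may use randomness. In each of at most $r$ rounds, it chooses finitely many weight vectors and then receives the images that the solver assigns to them. Each weight vector counts as one \emph{call}. Finally, the algorithm returns some of the images it has received.
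\end{definition}

Our algorithms simply return all received images. The following known result bounds the range of weight vectors that have to be considered.

\begin{proposition}[\citealp{HHRT22}; {\citealp[Property~2 and Lemma~3.2]{HRT25}}]\label{prop:proj}
Consider a minimization problem, $\beta\ge1$, and $0<\eps<1$. For each weight vector $\lambda$, there is a weight vector $\lambda'$ with $\norm{\lambda'}_1=1$ and all components at least $\frac1{d!}\big(\frac{\eps\LB}{\beta\UB}\big)^{d-1}$ such that every $\beta$-approximation for $\lambda'$ is a $(\beta+\eps)$-approximation for~$\lambda$.
\end{proposition}

We write $k:=d-1$ and
\[
\theta_r:=\frac{2^{r-1}}{2^r-1}=\frac12+\frac1{2^{r+1}-2}.
\]
The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\bar\alpha$ and may change from line to line. The $i$th unit vector is denoted by~$e^i$.

\section{Foundations}\label{sec:found}

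On a bounded range of weight vectors, constructing a convex approximation set amounts to approximating a convex function by affine functions. We state this problem in Section~\ref{sec:local} and postpone the translation to Section~\ref{sec:reduction}. Sections~\ref{sec:volume} and~\ref{sec:sampling} analyze the effect of one round of random calls.

\subsection{Local Instances and Certificates}\label{sec:local}

Let $I:=[0,1]^k$, $U:=[-1,2]^k$, and $P:=[-2,2]^k$.

\begin{definition}
A \emph{local instance} consists of an unknown convex function $z\colon U\to\R$ that has a subgradient in $[-1,1]^k$ at every point, and a Borel measurable oracle. When called at $u\in U$, the oracle returns an affine function $a_u$ with $\nabla a_u\in[-1,1]^k$ and $a_u(u)\ge z(u)$. The instance has \emph{defect} $\tau\in[0,1]$ if $a_u\le z+\tau$ on $U$ for all~$u$. A finite set $Q\subseteq U$ \emph{solves the instance with accuracy~$\eps$} if $g_Q:=\max_{s\in Q}a_s\ge z-\eps$ on~$I$.
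\end{definition}

The function $z$ represents the value that the solver guarantees. An exact solver has defect~$0$ and returns tangents of~$z$. An approximate solver may do better than it guarantees, so its answers need not be tangents of any one convex function.

By convexity, the answers at $Q$ yield the upper bound
\[
z(x)\le\bar z_Q(x):=\min\Big\{\sum_{s\in Q}t_s\,a_s(s) : t\ge0,\ \sum_{s\in Q}t_s=1,\ \sum_{s\in Q}t_s\,s=x\Big\},
\]
where $\min\emptyset=\infty$. We say that $x$ is \emph{$\delta$-certified by $Q$} if $\bar z_Q(x)\le g_Q(x)+\delta$, which can be tested by linear programming. The function $\bar z_Q$ is convex, every point of $Q$ is $0$-certified, and certified points remain certified when $Q$ grows. The empty set certifies no point.

\subsection{A Volume Inequality}\label{sec:volume}

For a continuous function $g\colon U\to\R$, a point $x\in U$, and $\eta>0$, consider the convex set of approximate subgradients
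\[
D_\eta g(x):=\{p\in P: g(u)\ge g(x)+p^\top(u-x)-\eta\text{ for all }u\in U\}.
\]
Points at which this set is large will turn out to be hard to certify. The next lemma shows that they are rare.

\begin{lemma}\label{lem:volume}
It holds that $\int_U\vol(D_\eta g(x))^2\,dx\le e^2(8\pi e\eta)^k$.
\end{lemma}
\begin{proof}
Let $g^*(p):=\max_{u\in U}(p^\top u-g(u))$. For $x\in\R^k$, let $\varrho_x$ be the probability density on $P$ proportional to $\exp((p^\top x-g^*(p))/\eta)$, and let $\Sigma_x$ be its covariance matrix, which is positive definite. The mean of $\varrho_x$ is the gradient of the smooth function
\[
x\mapsto\eta\ln\int_P\exp\big((p^\top x-g^*(p))/\eta\big)\,dp,
\]
whose Hessian is $\Sigma_x/\eta$. This function is strictly convex, so its gradient maps $\R^k$ injectively into~$P$. A change of variables gives
\begin{equation}\label{eq:cov}
\int_U\det\Sigma_x\,dx\le\eta^k\vol(P)=(4\eta)^k.
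\end{equation}
For $x\in U$, the density $\varrho_x$ is proportional to $\exp(-(g(x)+g^*(p)-p^\top x)/\eta)$. This expression is at most~$1$ on $P$ and at least $1/e$ on $D_\eta g(x)$. Hence, $\varrho_x\le e/\vol(D_\eta g(x))$, and the entropy of $\varrho_x$ is at least $\ln(\vol(D_\eta g(x))/e)$. It is at most the entropy $\frac12\ln((2\pi e)^k\det\Sigma_x)$ of a Gaussian with the same covariance. Thus, $\vol(D_\eta g(x))^2\le e^2(2\pi e)^k\det\Sigma_x$, and the claim follows from~\eqref{eq:cov}.
\end{proof}

\subsection{One Round of Random Calls}\label{sec:sampling}

We choose points by a Poisson process of intensity~$n$, which misses a fixed set of volume $v$ with probability~$e^{-nv}$. The sets that we need to hit, however, depend on the answers at the random points themselves. The following form of the argument of \citet{CS89} deals with this.

\begin{lemma}\label{lem:thin}
Let $\Pi$ and $\Pi'$ be Poisson processes of intensities $n$ and $n/2$ on a cube~$U'$. Let $\Phi$ assign, in a measurable way, a convex set $\Phi(S)\subseteq U'$ to each finite $S\subseteq U'$. Suppose that, whenever $\Phi(S)\ne\emptyset$, there is a set $S_0\subseteq S$ with $|S_0|\le b$ such that $\Phi(S')=\Phi(S)$ for all $S_0\subseteq S'\subseteq S$. Then, for every measurable function $\chi\ge0$ with $\chi(0)=0$,
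\[
\E\big[\chi(\vol\Phi(\Pi))\cdot\mathbf 1\{\Pi\cap\Phi(\Pi)=\emptyset\}\big]
\le2^b\,\E\big[\chi(\vol\Phi(\Pi'))\cdot e^{-n\vol\Phi(\Pi')/2}\big].
\]
\end{lemma}
\begin{proof}
Split $\Pi$ by fair coin flips into two independent Poisson processes $\Pi'$ and $\Pi''$ of intensity~$n/2$. Given $\Pi$ with $\Phi(\Pi)\ne\emptyset$, we have $\Phi(\Pi')=\Phi(\Pi)$ with probability at least~$2^{-b}$. So the left-hand side is at most $2^b\,\E[\chi(\vol\Phi(\Pi'))\cdot\mathbf 1\{\Pi''\cap\Phi(\Pi')=\emptyset\}]$. Conditioning on $\Pi'$ yields the claim.
\end{proof}

The next result is the basis of our algorithms. It states that the uncertified volume decreases with the \emph{square} of the sampling intensity, regardless of the defect.

\begin{proposition}\label{prop:round}
Consider a local instance, a finite set $Q\subseteq U$, a cube $U'$ with $I\subseteq U'\subseteq U$, and numbers $\delta\ge0$ and $0<\eta,\rho\le1$. Let $\Pi$ be a Poisson process of intensity $n$ on~$U'$, and let $Q^+$ consist of $Q$ and the points of $\Pi$ that are not $\delta$-certified by~$Q$. Then the set of points $x$ with $x+[-\rho,\rho]^k\subseteq U'$ that are not $(\delta+\eta)$-certified by $Q^+$ has expected volume at most
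\[
\frac{C}{n^2\eta^k\rho^{2k}}.
\]
\end{proposition}
\begin{proof}
For a finite set $S\subseteq U'$, define $Q^+(S)$ like $Q^+$ with $S$ in place of~$\Pi$. The set $Q^+$ can be empty only if $\Pi$ is. This has probability at most $e^{-n}\le n^{-2}$ and may be ignored.

Fix $x$ with $x+[-\rho,\rho]^k\subseteq U'$, and let $Q^+(S)\ne\emptyset$. Among the answers at $Q^+(S)$, let $a^0$ have the largest value at~$x$. Let $W$ consist of the vectors $e^1/\rho,\dots,e^k/\rho$ and the vectors
\[
w_a:=\frac{\nabla a-\nabla a^0}{\eta+a^0(x)-a(x)}
\]
for all answers $a$ at~$Q^+(S)$. Choose $w^1,\dots,w^k\in W$ such that $J(x,S):=|\det(w^1,\dots,w^k)|$ is maximal. In both choices, ties are broken by a fixed lexicographic order. By Cramer's rule, each $w\in W$ is a linear combination of $w^1,\dots,w^k$ with coefficients in $[-1,1]$. Hence, $|w^\top v|\le1$ for all $w\in W$ and all $v$ in the cross-polytope
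\[
O:=\Big\{v\in\R^k:\sum_{i=1}^k|(w^i)^\top v|\le1\Big\}.
\]
By the definition of $W$, this means that
\begin{equation}\label{eq:flat}
x+O\subseteq U'\qquad\text{and}\qquad g_{Q^+(S)}\le a^0+\eta\ \text{ on }x+O.
\end{equation}
The signs of the numbers $(w^i)^\top v$ divide $x+O$ into $2^k$ closed simplices, each of volume $1/(k!\,J(x,S))$.

Let $S=\Pi$ and suppose that each of these simplices contains a point of~$\Pi$. No hyperplane strictly separates $x$ from these $2^k$ points, so $x$ lies in their convex hull. Every point of $\Pi$ is $\delta$-certified by~$Q^+$. By~\eqref{eq:flat}, we thus have $\bar z_{Q^+}\le a^0+\delta+\eta$ at the $2^k$ points and, by convexity, at~$x$. So $x$ is $(\delta+\eta)$-certified.

For a fixed sign pattern, the corresponding simplex does not change when points are removed from~$S$, as long as the at most $k+1$ points that supply $a^0,w^1,\dots,w^k$ are kept. We apply Lemma~\ref{lem:thin} to each sign pattern, with $\chi=1$ on the positive numbers and $\Phi(S)=\emptyset$ if $Q^+(S)=\emptyset$. Using $e^{-t}\le t^{-2}$, we obtain
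\begin{equation}\label{eq:prob}
\Pr[Q^+\ne\emptyset\text{ and $x$ is not $(\delta+\eta)$-certified}]\le Cn^{-2}\,\E[J(x,\Pi')^2],
\end{equation}
where $J(x,\Pi'):=0$ if $Q^+(\Pi')=\emptyset$.

It remains to bound $J(x,S)$. Let $g:=g_{Q^+(S)}$ and $D:=D_\eta g(x)$. For an answer $a$, let $t:=\eta/(\eta+a^0(x)-a(x))$. The function $(1-t)a^0+ta$ is at most $g$ everywhere and at least $g(x)-\eta$ at~$x$. Hence, its gradient $\nabla a^0+\eta w_a$ lies in~$D$. Since $U$ has side length~$3$, the set $D$ also contains $\nabla a^0$ and $\nabla a^0+\eta e^i/3$. By convexity, $\nabla a^0+(\rho\eta/3)w\in D$ for all $w\in W$, and therefore
\[
J(x,S)\le k!\,\big(3/(\rho\eta)\big)^k\vol(D_\eta g(x)).
\]
The function $g$ does not depend on~$x$. Integrating~\eqref{eq:prob} over $x$ and applying Lemma~\ref{lem:volume} to each outcome of $\Pi'$ completes the proof.
\end{proof}

\section{Algorithms with Few Rounds}\label{sec:alg}

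We present two algorithms for local instances, one for each term of the minimum in~\eqref{eq:H}. The second algorithm uses the first as a subroutine.

\subsection{Sampling the Uncertified Points}

Algorithm~\ref{alg:sample} draws random points with rapidly increasing intensity and calls the oracle only at points that are not yet certified. Its last round handles a fine grid in the same way. We use the cubes $U_t:=[-2^{1-t},1+2^{1-t}]^k$, so that $U_1=U$, and the tolerances $\delta_t:=(1-2^{-t})\eps/2$.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\Require A local instance, $0<\eps\le1$, $r\ge2$, and an initial intensity $n>0$.
\Ensure A set $Q$ that solves the instance with accuracy $\eps$.
\State $K\gets\eps^{-k}$;\quad $\gamma\gets2\cdot8^k$;\quad $M\gets\gamma^2(K/n)^{2\theta_{r-1}}$;\quad $n_1\gets n$;\quad $Q\gets\emptyset$;\quad $t\gets0$;
\Repeat
\State $t\gets t+1$; draw a Poisson process $\Pi_t$ of intensity $n_t$ on $U_t$;
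\State In one round, call the oracle at all points of $\Pi_t$ not $\delta_{t-1}$-certified by $Q$; add them to $Q$;
\State $n_{t+1}\gets Mn_t^2/(K\gamma^t)$;
\Until{$n_{t+1}\ge K$}
\State Divide $I$ into $\lceil4k/\eps\rceil^k$ equal cubes and pick a uniformly random point in each;\label{step:grid}
\State In one round, call the oracle at all picked points not $(\eps/2)$-certified by $Q$; add them to $Q$;\label{step:last}
\State \Return $Q$;
\end{algorithmic}
\caption{Sampling the uncertified points.}\label{alg:sample}
\end{algorithm}

\begin{proposition}\label{prop:sample}
Algorithm~\ref{alg:sample} uses at most $r$ rounds and always solves the instance with accuracy~$\eps$. The expected number of calls after its first round is at most $C(\eps^{-k}/n)^{2\theta_{r-1}}$. Moreover, for every $r\ge1$, a local instance can be solved with accuracy $\eps$ in $r$ rounds with at most $C\eps^{-k\theta_r}$ calls in expectation.
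\end{proposition}
\begin{proof}
Every $x\in I$ has $\ell_1$-distance at most $\eps/4$ from a point $s$ picked in Step~\ref{step:grid}, and $s$ is $(\eps/2)$-certified at termination. Both $z$ and $g_Q$ are $1$-Lipschitz in the $\ell_1$-norm, so $z(x)-g_Q(x)\le\eps$.

The numbers $\omega_t:=Mn_t/(K\gamma^{t+1})$ satisfy $\omega_{t+1}=\omega_t^2$ and $\omega_1=(K/n)^{2\theta_{r-1}-1}$. Since $2^{r-1}(2\theta_{r-1}-1)=2\theta_{r-1}$, the recursion gives $\omega_r=M/\gamma^2$ and $n_r=K\gamma^{r-1}\ge K$. Hence, the loop is executed at most $r-1$ times.

Apply Proposition~\ref{prop:round} to round~$t$ with $\eta=2^{-t-1}\eps$ and $\rho=2^{-t}$. The points of $U_{t+1}$ that are not $\delta_t$-certified afterwards have expected volume at most $C8^{kt}K/n_t^2$. The random points of round $t+1$ lie in $U_{t+1}$, are independent of the earlier rounds, and have intensity at most $Cn_{t+1}$. This includes the last round, whose intensity is at most $CK\le Cn_{t+1}$. So the expected number of calls in round $t+1$ is at most
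\[
Cn_{t+1}\,8^{kt}K/n_t^2=CM2^{-t}.
\]
Summing over $t$ yields the bound on the number of calls after the first round.

For the last claim and $r\ge2$, choose $n=K^{\theta_r}$ and note that $2\theta_{r-1}(1-\theta_r)=\theta_r$. For $r=1$, execute only Steps~\ref{step:grid} and~\ref{step:last}, starting from $Q=\emptyset$.
\end{proof}

\subsection{Exploiting a Small Defect}

If the defect is small, the first round also restricts the answers that can occur later. We use this to cover $I$ by parallelotopes, called \emph{cells}, such that $z$ and all future answers differ by little from a common affine function on each cell. Cells may be very thin, but few of them have small volume.

\begin{proposition}\label{prop:cells}
Let a local instance have defect $\sigma\in(0,1]$, and let $\Pi$ be a Poisson process of intensity $n$ on~$U$. From the answers at $\Pi\cup\{0\}$, one can compute finitely many invertible affine maps $A_j\colon\R^k\to\R^k$ and vectors $q^j\in\R^k$ with the following properties, where $V_j:=\vol(A_j(I))$.
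\begin{enumerate}
\item[(i)] The sets $A_j(U)$ lie in $U$, and the cells $A_j(I)$ cover~$I$.
\item[(ii)] For each $j$, applying the transformation $h\mapsto\big(h(A_j(\cdot))-(q^j)^\top A_j(\cdot)\big)/\sigma$ to $z$ and to the answers at the points of $A_j(U)$ yields a local instance.
\item[(iii)] For every $V\ge1/n$, it holds that $\E\sum_j\min\{1,V/V_j\}\le CV/\sigma^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: Possible gradients.} Let $Q:=\Pi\cup\{0\}$ and $g:=g_Q$. For $x\in U$ and $p\in P$, define
\begin{gather*}
\mu(p):=\min_{s\in Q}\big(a_s(s)-p^\top s\big),\qquad \Delta(x,p):=g(x)-p^\top x-\mu(p),\\
G(x):=\{p\in P:\Delta(x,p)\le4\sigma\},\qquad\psi(x):=\vol(G(x)).
\end{gather*}
The function $\Delta(x,\cdot)$ is convex, and $G(x)$ is a polytope. Every affine function $a$ with $\nabla a\in P$ and $a\le z+\sigma$ on $U$ satisfies
\[
\Delta(x,\nabla a)=g(x)-a(x)+\max_{s\in Q}\big(a(s)-a_s(s)\big)\le g(x)-a(x)+\sigma.
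\]
Let $p_x$ be the gradient of an answer at $Q$ that attains~$g(x)$. Since $g\le z+\sigma$, we obtain
\begin{equation}\label{eq:slopes}
\Delta(x,p_x)\le\sigma\quad\text{and}\quad\Delta(x,p)\le2\sigma\ \text{ if $p=\nabla a_x$ or $p\in P$ is a subgradient of $z$ at $x$.}
\end{equation}
Moreover, $p_x\pm\sigma e^i\in G(x)$, because $U$ has side length~$3$. Consequently,
\[
\norm v_x:=\frac1\sigma\max\{(p-p')^\top v:p,p'\in G(x)\}
\]
is a norm with $2\norm v_\infty\le\norm v_x\le4k\norm v_\infty/\sigma$. Let $E_x$ denote its unit ball.

\medskip
\emph{Step 2: The norms vary slowly.} Let $x,x'\in U$ with $\norm{x'-x}_x\le1$. We claim that
\begin{equation}\label{eq:stable}
p\in P\text{ and }\Delta(x',p)\le3\sigma\quad\Longrightarrow\quad p\in G(x).
\end{equation}
Suppose that $\Delta(x,p)>4\sigma$, and let $t:=3\sigma/(\Delta(x,p)-\sigma)<1$. By convexity and~\eqref{eq:slopes}, we have $p_x+t(p-p_x)\in G(x)$ and, thus, $t(p-p_x)^\top(x'-x)\le\sigma$. Together with $g(x')\ge g(x)+p_x^\top(x'-x)$, this yields
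\[
\Delta(x',p)\ge\Delta(x,p)-(p-p_x)^\top(x'-x)\ge\Delta(x,p)-\frac{\Delta(x,p)-\sigma}3>3\sigma,
\]
which proves~\eqref{eq:stable}. For $p\in G(x')$, the point $\frac13p_{x'}+\frac23p$ satisfies the premise of~\eqref{eq:stable}. So $G(x)$ contains a translate of $\frac23G(x')$, and $\norm\cdot_{x'}\le\frac32\norm\cdot_x$. If even $\norm{x'-x}_x\le\frac23$, then $\norm{x-x'}_{x'}\le1$, and the roles of $x$ and $x'$ can be exchanged. Therefore,
\begin{equation}\label{eq:compare}
\norm{x'-x}_x\le\tfrac23\quad\Longrightarrow\quad
\tfrac23\norm\cdot_x\le\norm\cdot_{x'}\le\tfrac32\norm\cdot_x\ \text{ and }\ \psi(x')\ge(\tfrac23)^k\psi(x).
\end{equation}

\emph{Step 3: The cells.} For $x\in I$, let $p^0,\dots,p^k$ be vertices of $G(x)$ that span a simplex of maximum volume, and consider the parallelotope
\[
F_x:=\{v:|(p^i-p^0)^\top v|\le\sigma/(2k)\text{ for }i=1,\dots,k\}.
\]
By maximality, each $p\in G(x)$ has the form $p^0+\sum_it_i(p^i-p^0)$ with $|t_i|\le1$. Since the simplex has volume at most $\psi(x)$, it follows that
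\begin{equation}\label{eq:F}
F_x\subseteq E_x\subseteq2kF_x\qquad\text{and}\qquad\vol(F_x)\ge\frac{(\sigma/k)^k}{k!\,\psi(x)}.
\end{equation}
Let $\zeta:=1/(26k)$ and take a grid in $I$ that comes within $\ell_\infty$-distance $\zeta\sigma/(4k)$ of every point of~$I$. Greedily choose an inclusion-wise maximal family of grid points $x^j$ for which the sets $x^j+\zeta E_{x^j}$ are pairwise disjoint. Let $A_j$ be an affine map of $U$ onto $x^j+F_{x^j}$, and let $q^j:=p_{x^j}$. Then $A_j(I)=x^j+\frac13F_{x^j}$.

Since $E_x\subseteq[-\frac12,\frac12]^k$, we have $A_j(U)\subseteq U$. For every grid point $x$, the set $x+\zeta E_x$ meets some set $x^j+\zeta E_{x^j}$. Applying~\eqref{eq:compare} twice, with a common point as $x'$, gives $\norm{x-x^j}_{x^j}\le\frac94\zeta+\zeta$. So every point of $I$ lies in some set $x^j+\frac{17}4\zeta E_{x^j}$. As $\frac{17}4\zeta<\frac1{6k}$, this set is contained in $A_j(I)$ by~\eqref{eq:F}. This proves~(i).

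Let $x'\in A_j(U)$, and let $p$ be $\nabla a_{x'}$ or a subgradient of $z$ at $x'$ in $[-1,1]^k$. By~\eqref{eq:slopes} and~\eqref{eq:stable}, we have $p\in G(x^j)$. The linear part of $A_j$ maps each $e^i$ into~$E_{x^j}$. Hence, all components of the transformed gradient lie in $[-1,1]$. This proves~(ii).

\medskip
\emph{Step 4: Counting the cells.} The sets $x^j+\zeta E_{x^j}\subseteq U$ are disjoint. By~\eqref{eq:compare} and~\eqref{eq:F}, the $j$th set has volume at least $cV_j$, and $\psi\ge c\sigma^k/V_j$ holds on it. Thus,
\begin{equation}\label{eq:count}
\sum_j\min\Big\{1,\frac V{V_j}\Big\}\le C\int_U\min\Big\{\frac{\psi(x)}{\sigma^k},\frac{V\psi(x)^2}{\sigma^{2k}}\Big\}\,dx.
\end{equation}
Call $p\in P$ \emph{deep} if $\min_{u\in U}\Delta(u,p)\le-\sigma$. Write $\psi=\psi_1+\psi_2$, where $\psi_1(x)$ is the volume of the deep points of~$G(x)$. By distinguishing which of $\psi_1$ and $\psi_2$ is larger, we see that the integrand in~\eqref{eq:count} is at most $2\psi_1/\sigma^k+4V\psi_2^2/\sigma^{2k}$. A point of $G(x)$ that is not deep lies in $D_{5\sigma}g(x)$, so $\int_U\psi_2^2\le C\sigma^k$ by Lemma~\ref{lem:volume}. Since $V\ge1/n$, it remains to show that $\E\int_U\psi_1\le C/n$.

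For $p\in P$, let $N_p$ be the open convex set of interior points $x$ of $U$ with $\Delta(x,p)<0$. If $p$ is deep, shrink the set $\{x\in U:\Delta(x,p)\le4\sigma\}$ by the factor $1/6$ towards a minimizer of the convex function $\Delta(\cdot,p)$. On the resulting set, $\Delta(\cdot,p)\le-\frac56\sigma+\frac46\sigma<0$. Fubini's theorem therefore gives
\[
\int_U\psi_1(x)\,dx\le6^k\int_P\vol(N_p)\,dp.
\]
Fix $p$. The set $N_p$ is defined by the facets of $U$ and the inequalities $a_s(x)-p^\top x<\mu(p)$ for $s\in Q$. It contains no point of~$\Pi$, since each $s$ violates its own inequality. Let $\Phi(\Pi)$ be the open ellipsoid of maximum volume in~$N_p$, or the empty set if $N_p=\emptyset$. By the theorem of \citet{Joh48} and its converse \citep{Bal92}, this ellipsoid is unique, satisfies $\vol(N_p)\le k^k\vol\Phi(\Pi)$, and remains the ellipsoid of maximum volume as long as certain at most $k(k+3)/2$ inequalities are kept. Keeping one more point preserves~$\mu(p)$. So Lemma~\ref{lem:thin} applies with $b=k(k+3)/2+1$ and $\chi(v)=v$. Since $ve^{-nv/2}\le1/n$, it yields $\E\vol(N_p)\le C/n$. This proves~(iii).
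\end{proof}

Algorithm~\ref{alg:cells} treats each cell as a local instance of its own. Its first round consists of two independent samples. One defines the cells, and the other serves as the first round of Algorithm~\ref{alg:sample} in all cells that are large enough to profit from it.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\Require A local instance with defect $\tau$, $0<\eps\le1$, and $r\ge2$.
\Ensure A set that solves the instance with accuracy $\eps$.
\State $\sigma\gets\max\{\tau,\eps\}$;\quad $K\gets(\sigma/\eps)^k$;\quad $n\gets\eps^{-k/2}K^{1/(2^{r+1}-4)}$;\quad $V\gets\sqrt K/n$;
\State Draw independent Poisson processes $\Pi$ and $\Pi_1$ of intensity $n$ on $U$;
\State In one round, call the oracle at $\Pi\cup\{0\}\cup\Pi_1$;
\State Compute the cells of Proposition~\ref{prop:cells} from the answers at $\Pi\cup\{0\}$;
\ForAll{cells $j$ in parallel}
\If{$V_j\le V$}
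\State Solve the instance of cell $j$ with accuracy $\eps/\sigma$ in $r-1$ rounds by Proposition~\ref{prop:sample};
\Else
\State Run Algorithm~\ref{alg:sample} on it with parameters $\eps/\sigma$, $r$, $nV_j$ and first round $A_j^{-1}(\Pi_1)\cap U$;
\EndIf
\EndFor
\State \Return all points at which the oracle has been called;
\end{algorithmic}
\caption{Exploiting a small defect.}\label{alg:cells}
\end{algorithm}

\begin{proposition}\label{prop:defect}
Algorithm~\ref{alg:cells} uses at most $r$ rounds and always solves the instance with accuracy~$\eps$. Its expected number of calls is at most
\[
C\,\eps^{-k/2}\max\{1,\tau/\eps\}^{k/(2^{r+1}-4)}.
\]
\end{proposition}
\begin{proof}
Correctness and the number of rounds follow from Proposition~\ref{prop:sample} and Proposition~\ref{prop:cells}(i) and~(ii). Condition on~$\Pi$, and let $\theta:=\theta_{r-1}$. A cell with $V_j\le V$ requires at most $CK^\theta$ calls in expectation. For a cell with $V_j>V$, the set $A_j^{-1}(\Pi_1)\cap U$ is a Poisson process of intensity $nV_j$ on~$U$. Since $2\theta\ge1$, the expected number of further calls for this cell is at most
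\[
C\Big(\frac K{nV_j}\Big)^{2\theta}=CK^\theta\Big(\frac V{V_j}\Big)^{2\theta}\le CK^\theta\frac V{V_j}.
\]
By Proposition~\ref{prop:cells}(iii) and $\theta-\frac12=\frac1{2^r-2}$, the expected total after the first round is at most
\[
\frac{CK^\theta V}{\sigma^k}=\frac{CK^{\theta-1/2}\eps^{-k}}n=Cn.
\]
The first round also makes at most $Cn$ calls in expectation.
\end{proof}

The case $\tau=0$ and $r=2$ shows that the classical bound of \citet{Dud74} and \citet{BI75} can be attained in two rounds.

\begin{corollary}\label{cor:bodies}
Let a compact convex subset of the unit ball of $\R^d$ be given by a measurable oracle that returns a maximizer of any linear function, and let $0<\eps\le1$. Two rounds with $O(\eps^{-(d-1)/2})$ calls in expectation suffice to find points of the set whose convex hull has Hausdorff distance at most $\eps$ from it.
\end{corollary}
\begin{proof}
Identify $I$ with a facet of the cube $[-\frac12,\frac12]^d$. On the hyperplane of this facet, the support function and the oracle form a local instance with defect~$0$. Solve the $2d$ instances obtained in this way in parallel with accuracy~$\eps/2$. Since the points of the facets have Euclidean norm at least~$1/2$, the support functions of the set and of the convex hull differ by at most $\eps$ on the unit sphere.
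\end{proof}

\subsection{From Local Instances to Convex Approximation Sets}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It suffices to obtain the quality $(1+C\eps)\alpha$, because dividing $\eps$ by a constant changes $H_r$ by a factor that is bounded independently of~$r$. Before each call, we round the positive components of the weight vector down to integer powers of $1+\eps$. This turns the solver into a Borel measurable $\beta$-solver with $\beta:=(1+\eps)\alpha$. Let $\tau:=1-1/\beta$, so that $\tau/\eps\le CR$. Using the better of Propositions~\ref{prop:sample} and~\ref{prop:defect}, we can solve a local instance with defect $\tau$ with accuracy $\eps$ in $r$ rounds with at most $C(H_r/\sqrt\eps)^k$ calls in expectation.

\medskip
\emph{Minimization.} For $\nu\in\Z^k$ and $u\in U$, let
\[
\lambda(u):=\big((3/2)^{\nu_1}(2+u_1),\dots,(3/2)^{\nu_k}(2+u_k),1\big).
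\]
As $\nu$ varies, the sets $\lambda(I)$ cover all positive weight vectors up to scaling. By Proposition~\ref{prop:proj} and $L\ge\log_2(1/\eps)$, it suffices to obtain the quality $(1+C\eps)\alpha$ on $O(L^k)$ of these sets, which are known in advance. We treat them in parallel.

Fix $\nu$, let $y^u$ be the image returned for $\lambda(u)$, and let $\varphi(u):=\min_{y\in Y}\lambda(u)^\top y$. If $0\in Y$, every call returns this image, so assume that $\varphi>0$. Note that $\varphi(0)/2\le\varphi\le2\varphi(0)$ on~$U$. We add $u=0$ to the first round and set
\[
v:=\lambda(0)^\top y^0\in[\varphi(0),\beta\varphi(0)],\qquad z:=-\frac\varphi{2v},\qquad a_u:=-\frac{\lambda(\cdot)^\top y^u}{2\beta v}.
\]
The value $v$ is not needed to choose the points of the first round. For $y\in Y$ and $u\in U$, all partial derivatives of $\lambda(\cdot)^\top y$ lie in $[0,\lambda(u)^\top y]$. Since $\varphi\le2v$, this gives the required bounds on the gradients. Moreover, $a_u(u)\ge z(u)$ and $a_u\le-\varphi/(2\beta v)\le z+\tau$. Hence, we have a local instance with defect~$\tau$. Solving it with accuracy $\eps$ yields, for each $u\in I$, a returned image $y$ with
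\[
\lambda(u)^\top y\le\beta\varphi(u)+2\beta v\eps\le(1+4\beta\eps)\beta\varphi(u).
\]

\emph{Maximization.} In the additional round, call the solver for $e^1,\dots,e^d$. If the $i$th call has value~$0$, the $i$th objective vanishes identically and is discarded, which only decreases the bound. If at most one objective remains, we are done. Otherwise, rescale the objectives such that these calls have value~$1$. Then $Y\subseteq[0,\beta]^d$.

Let $\lambda(u):=(u,1-\sum_iu_i)$, let $\lambda(u)^+$ be its positive part, and let $y^u$ be the image returned for~$\lambda(u)^+$. The function
\[
\varphi(u):=\max_{y\in Y}(\lambda(u)^+)^\top y=\max_{y\in Y}\ \max_{J\subseteq\{1,\dots,d\}}\ \sum_{i\in J}\lambda_i(u)y_i
\]
is a maximum of affine functions with gradients in $[-\beta,\beta]^k$, and $\varphi\le3d\beta$ on~$U$. Therefore,
\[
z:=\frac\varphi{3d\beta^2}\qquad\text{and}\qquad a_u:=\frac1{3d\beta}\sum_{i:\lambda_i(u)>0}\lambda_i(\cdot)\,y^u_i
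\]
form a local instance with defect~$\tau$. Up to scaling, every weight vector equals $\lambda(u)$ for some $u\in I$, and $\varphi(u)\ge1/d$ holds for this~$u$. Solving the instance with accuracy $\eps$ thus yields a returned image $y$ with
\[
\lambda(u)^\top y\ge\varphi(u)/\beta-3d\beta\eps\ge(1-3d^2\beta^2\eps)\,\varphi(u)/\beta.\qedhere
\]
\end{proof}

Besides calling the solver, the algorithms only generate random points, solve linear programs, and enumerate vertices and simplices of polytopes in fixed dimension. Hence, their expected number of elementary operations on real numbers is polynomial in $L$ and~$1/\eps$. If only calls are counted, randomization can be removed at a small cost.

\begin{corollary}\label{cor:det}
Theorem~\ref{thm:main}(a) holds for a deterministic algorithm if the bound on the number of calls is multiplied by $\log(1/\eps)$.
\end{corollary}
\begin{proof}
Call a finite subset of a cube an \emph{$n$-net} if it meets every convex subset of volume at least~$1/n$. By the theorem of \citet{HW87} applied to ellipsoids, and by John's theorem, a Poisson process of intensity $Cn\log(2+n)$ on a cube in $U$ is an $n$-net with probability at least~$1/2$. By Markov's inequality, some $n$-net has at most three times the expected number of points in the currently uncertified set. Use such a net in place of each Poisson process of intensity~$n$. All intensities that are drawn are at most $C\eps^{-k}$. In Step~\ref{step:grid} of Algorithm~\ref{alg:sample}, pick a certified point whenever the cube contains one.

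In the proof of Proposition~\ref{prop:round}, the net can be empty only if $n<1$, in which case the bound is trivial. Otherwise, an uncertified point $x$ has an empty simplex, so $J(x,\Pi)>n/k!$, and the bound follows from Lemma~\ref{lem:volume}. In the proof of Proposition~\ref{prop:cells}, we directly have $\vol(N_p)<1/n$. Finally, $A_j^{-1}$ turns an $n$-net into an $(nV_j)$-net. All other arguments are unchanged.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The lower bound uses many small \emph{sites} in weight space. Each site contains a chain of nested boxes, and a call inside one box reveals only the next one. Most chains end early. At the end of one chain of length~$r$, there is an image that the algorithm has to find. Since the algorithm cannot tell which chain this is, it must spread its calls over all chains that have not ended yet. We describe minimization and maximization together. In the symbol~$\mp$, the upper sign refers to minimization.

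\subsection{The Instances}

By scaling, we may assume that $\LB=1$ and $\UB=2^L$. For $H\ge1$ and $r\ge1$, define
\[
\rho:=\frac{\sqrt\eps}{64d^2H},\quad m:=\Big\lfloor\frac\rho{80k\eps}\Big\rfloor,\quad q:=\Big\lceil\frac H{m\sqrt\eps}\Big\rceil,\quad m_1:=1,\quad m_t:=2^{13(t-1)}q\,m_{t-1}^2.
\]
The number $2^{13(t+1)}qm_t$ is squared when $t$ increases by one, so $m_r\le(2^{26}q)^{2^{r-1}-1}$. Moreover, $m=\Theta(1/(H\sqrt\eps))$ and $q=O(H^2)$ if $H\sqrt\eps$ is small enough. Hence, there is a constant $C_1\ge1$ depending only on $d$ such that $C_1H\sqrt\eps\le1$ implies
\begin{equation}\label{eq:m}
m\ge\frac1{C_1H\sqrt\eps}\qquad\text{and}\qquad m_r\le(C_1H)^{2^r-2}.
\end{equation}
Call the pair $(H,r)$ \emph{admissible} if $(C_1H)^{2^r-1}\le\eps^{-1/2}$ and, in the case $r\ge2$, also $(2C_1H)^{2^{r+1}-4}\le R$. We fix an admissible pair. Then $m_r\le m$ by~\eqref{eq:m}. If $r\ge2$, we also have $16m_r^2\le R$ and, thus,
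\begin{equation}\label{eq:alpha}
1+6\eps m_r^2\le\alpha.
\end{equation}

\paragraph{Anchors.}
For minimization, let $\ell$ be the largest integer with $3\bar\alpha^2(8d)^\ell\le2^L$. For maximization, let $\ell:=0$. For each $\nu\in\Z^d$ with $\nu\ge0$ and $\sum_i\nu_i=\ell$, define the \emph{anchor} $y^\nu$ by $y^\nu_i:=2\bar\alpha(8d)^{\nu_i}$. Let $N$ be the number of anchors. If $\eps_0$ is small enough, then $N\ge cL^k$ for minimization. For maximization, $N=1$.

For a weight vector $\lambda$, let $u^\nu(\lambda):=(\lambda_iy^\nu_i/\lambda^\top y^\nu)_{i=1,\dots,k}$. Call $\lambda$ \emph{central for~$\nu$} if all components of $u^\nu(\lambda)$ differ from $1/d$ by at most $1/(2d^2)$. In this case, $\lambda_iy^\nu_i\ge\lambda^\top y^\nu/(2d)$ for all $i=1,\dots,d$. Every $\nu'\ne\nu$ is larger than $\nu$ in some component, so
\begin{equation}\label{eq:central}
\lambda^\top y^{\nu'}\ge4\lambda^\top y^\nu.
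\end{equation}
In particular, no weight vector is central for two anchors.

Choose $\xi\in\R^k$ uniformly at random from the cube with center $(1/d,\dots,1/d)$ and side length $1/(2d^2)$, and let $v^\nu(\lambda):=(u^\nu(\lambda)-\xi)/\rho$. For an affine function $a$ on $\R^k$, define the vector $y^\nu(a)\in\R^d$ by
\begin{equation}\label{eq:embed}
\lambda^\top y^\nu(a)=\lambda^\top y^\nu\cdot\big(1\mp2\eps\,a(v^\nu(\lambda))\big)\qquad\text{for all weight vectors }\lambda.
\end{equation}
This is possible because the right-hand side is linear in~$\lambda$. In both cases, a larger value of $a$ means a better image.

\paragraph{Sites and boxes.}
For $j\in\Z^k$ with $\norm j_\infty\le2m$, let
\[
T_j(v):=2j^\top v-\norm j_2^2=\norm v_2^2-\norm{v-j}_2^2.
\]
The vectors $y^\nu(T_j)$ are called \emph{base images}. A \emph{site} is a pair $s=(\nu,j)$ with $j\in(2\Z)^k$ and $\norm j_\infty\le m$. There are at least $Nm^k$ sites. Independently for each site~$s$, we choose the following data.
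\begin{itemize}
\item \emph{Centers} $x^{s,1}:=j$ and $x^{s,t}:=x^{s,t-1}+o^{s,t}$ for $t=2,\dots,r$. The \emph{offsets} $o^{s,t}$ are independent and uniform in $[-1/(4m_{t-1}),1/(4m_{t-1})]^k$.
\item An independent \emph{depth} $h_s\in\{1,\dots,r\}$ with $\Pr[h_s\ge t]=\kappa_t$, where $\kappa_1:=1$ and $\kappa_t:=2^{-t-3}(4m_t)^{-k}$ for $t=2,\dots,r$.
\end{itemize}
The \emph{box} $B_{s,t}$ consists of the weight vectors $\lambda$ with $\norm{v^\nu(\lambda)-x^{s,t}}_\infty<1/m_t$. It is defined for all $t\le r$, regardless of the depth. Since $m_{t+1}\ge4m_t$, the boxes of a site are nested, and
\begin{equation}\label{eq:nested}
\norm{x^{s,t'}-x^{s,t}}_\infty\le\frac1{2m_t}\qquad\text{for }t'\ge t.
\end{equation}
As $(m+1)\rho\le1/(4d^2)$, all weight vectors in $B_{s,1}$ are central for~$\nu$. So the boxes $B_{s,1}$ of distinct sites are disjoint.

\paragraph{Images.}
The site $s=(\nu,j)$ has the \emph{target} $y^\nu(T_j+1)$. For each $t=2,\dots,h_s$, it also has the $2k$ \emph{images of level~$t$}, which are the vectors $y^\nu(a)$ for
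\begin{equation}\label{eq:level}
a(v)=T_j(v)+2m_t\,w^\top(v-x^{s,t})-1,\qquad w\in\{\pm e^1,\dots,\pm e^k\}.
\end{equation}
The function in~\eqref{eq:level} differs from $T_{j+m_tw}$ by the constant $m_t^2-1-2m_tw^\top(x^{s,t}-j)$, whose absolute value is at most $2m_t^2$. For $t=1$, the formula yields the function $T_{j+w}$ of a base image.

The \emph{null instance} consists of the base images and the targets and level images of all sites. The \emph{planted instance} is obtained by choosing a site $s^*$ uniformly at random, setting $h_{s^*}:=r$, and adding one \emph{hidden image}. This is the target of $s^*$ divided by $\alpha$ for minimization and multiplied by $\alpha$ for maximization.

We have $\norm{v^\nu(\lambda)}_\infty\le1/\rho$ and $m_r\le m\le1/\rho$. So every function $a$ used above satisfies $|a(v^\nu(\lambda))|\le10km/\rho\le1/(8\eps)$ for all weight vectors~$\lambda$. Hence, the last factor in~\eqref{eq:embed} always lies in $[3/4,5/4]$, and all images lie in $[1,2^L]^d$.

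\paragraph{The solver.}
If $\lambda$ lies in no box, the solver returns a best base image for~$\lambda$. Otherwise, $\lambda\in B_{s,1}$ for a unique site~$s$. Let $t\le h_s$ be maximal with $\lambda\in B_{s,t}$. If $t<h_s$, the solver returns a best image among the base images and the images of level $t+1$ of~$s$. If $t=h_s$, it returns a best image among the base images and the target of~$s$. Ties are broken lexicographically.

\begin{lemma}\label{lem:valid}
This map is an $\alpha$-solver for the null instance and for the planted instance.
\end{lemma}
\begin{proof}
If $\lambda\notin B_{s,t}$, one of the functions in~\eqref{eq:level} is at least $T_j+1$ at $v^\nu(\lambda)$. This also holds for $t=1$. Consequently, the returned image is always at least as good for $\lambda$ as all base images and the targets of all sites. In particular, it is within the factor $\alpha$ of the hidden image. For $r=1$, there are no further images. For $r\ge2$, the function of a level image exceeds the function of some base image by at most $2m_r^2$. By~\eqref{eq:embed}, the level image is better than this base image by a factor of at most $1+\frac43\cdot4\eps m_r^2$, which is at most $\alpha$ by~\eqref{eq:alpha}.
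\end{proof}

\subsection{The Analysis}

Let $s^*=(\nu,j^*)$. We say that a \emph{conflict} occurs if, for some $t\ge2$, a site $(\nu,j)\ne s^*$ with $\norm{j-j^*}_\infty<4m_t$ has depth at least~$t$. This has probability at most $\sum_{t\ge2}(4m_t)^k\kappa_t\le1/16$.

\begin{lemma}\label{lem:must}
If there is no conflict and an algorithm makes no call in $B_{s^*,r}$, its output is not a $((1+\eps)\alpha)$-convex approximation set for the planted instance.
\end{lemma}
\begin{proof}
Let $v^*:=x^{s^*,r}$ and let $\lambda^*$ be a weight vector with $v^\nu(\lambda^*)=v^*$. The algorithm receives only base images, level images, and targets of sites other than~$s^*$. We show that none of these is better for $\lambda^*$ than $y^\nu(T_{j^*})$.

For images of other anchors, this follows from~\eqref{eq:central}. For the level images of $s^*$, it follows from~\eqref{eq:nested} and~\eqref{eq:level}. Now let $j\in\Z^k$ with $\norm j_\infty\le 2m$, and let $D:=\norm{j-j^*}_\infty$. Since $\norm{v^*-j^*}_\infty\le1/2$, we have
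\[
T_j(v^*)-T_{j^*}(v^*)\le\sum_{i=1}^k\big(|j_i-j_i^*|-(j_i-j^*_i)^2\big)\le D-D^2.
\]
This settles the base images. It also settles the targets of the other sites, for which $D\ge2$. If another site $(\nu,j)$ has images of level~$t$, then $D\ge4m_t\ge4$, because there is no conflict. At $v^*$, their functions exceed $T_{j^*}$ by at most
\[
D-D^2+2m_t(D+1)-1\le\frac{3D-D^2}2-1<0.
\]

By~\eqref{eq:embed}, the target of $s^*$ is better for $\lambda^*$ than $y^\nu(T_{j^*})$ by a factor of at least $1+\frac45\cdot2\eps>1+\eps$. The hidden image is better than this target by the factor~$\alpha$. So the output contains no $((1+\eps)\alpha)$-approximation for~$\lambda^*$.
\end{proof}

\begin{lemma}\label{lem:miss}
Let an $r$-round algorithm make at most $M\le N(H/\sqrt\eps)^k$ calls in expectation for every instance and $\alpha$-solver. On the planted instance, it makes a call in $B_{s^*,r}$ with probability at most~$1/8$.
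\end{lemma}
\begin{proof}
A call of the first round is independent of $\xi$ and~$s^*$. It is central for the anchor of $s^*$ with probability at most~$1/N$. Given $s^*$, it lies in $B_{s^*,1}$ only if $\xi$ falls into a certain cube of side length~$2\rho$. So the first round hits $B_{s^*,1}$ with probability at most $M(4d^2\rho)^k/N\le1/16$.

For $t=2,\dots,r$, let $\mathcal F_{s,t}$ be the event that no call before round $t$ lies in $B_{s,t-1}$, but some call of round $t$ lies in~$B_{s,t}$. The boxes are nested. Hence, if $B_{s^*,r}$ is hit at all, then the first round hits $B_{s^*,1}$ or one of the events $\mathcal F_{s^*,t}$ occurs.

Let $\Pr_0$ and $\E_0$ refer to the null instance. Answers to calls outside $B_{s,t-1}$ are the same for all depths $h_s\ge t-1$. Thus, if all other random choices are fixed, either $\mathcal F_{s,t}$ occurs for all of these depths or for none. It follows that
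\begin{equation}\label{eq:plant}
\Pr[\mathcal F_{s,t}\mid s^*=s]=\Pr\nolimits_0[\mathcal F_{s,t}\mid h_s\ge t-1]\le\frac{\Pr_0[\mathcal F_{s,t}]}{\kappa_{t-1}}.
\end{equation}
Next, fix all random choices of the algorithm and of the null instance except the offsets $o^{s,t},\dots,o^{s,r}$. Answers to calls outside $B_{s,t-1}$ do not depend on these offsets. So it is already determined whether the first $t-1$ rounds avoid $B_{s,t-1}$ and, if they do, which calls are made in round~$t$. Each of these calls that lies in $B_{s,1}$ hits $B_{s,t}$ with probability at most $(4m_{t-1}/m_t)^k$, and the others miss it. Therefore,
\[
\Pr\nolimits_0[\mathcal F_{s,t}]\le(4m_{t-1}/m_t)^k\cdot\E_0[\text{number of calls in }B_{s,1}].
\]
Since the boxes $B_{s,1}$ are disjoint, these expectations sum to at most~$M$. Averaging~\eqref{eq:plant} over the sites and using $M/(Nm^k)\le q^k$ and $1/\kappa_{t-1}\le2^{t+2}(4m_{t-1})^k$, we obtain
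\[
\Pr[\mathcal F_{s^*,t}]\le2^{t+2}\Big(\frac{16\,q\,m_{t-1}^2}{m_t}\Big)^k\le2^{t+6-13(t-1)}\le2^{-t-3}.
\]
The sum over $t\ge2$ is at most $1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $M$ be the supremum of the expected number of calls over all instances and $\alpha$-solvers. We have to show that $M\ge cN(H_r/\sqrt\eps)^k$.

Suppose first that $H:=H_r/(2C_1)\ge1$. By~\eqref{eq:H}, the pair $(H,r)$ is admissible. If $M\le N(H/\sqrt\eps)^k$, Lemmas~\ref{lem:valid}--\ref{lem:miss} show that the algorithm succeeds on the planted instance with probability at most $1/16+1/8<1/2$. This is a contradiction, so the claim holds.

Now suppose that $H_r<2C_1$. We use the instances for the pair $(1,1)$, which is admissible if $\eps_0\le C_1^{-2}$. All depths equal~$1$, so there is no conflict and the solver does not depend on~$s^*$. However many rounds the algorithm uses, it hits $B_{s^*,1}$ with probability at most $M/(Nm^k)$. By Lemma~\ref{lem:must} and~\eqref{eq:m}, we obtain
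\[
M\ge Nm^k/2\ge cN\eps^{-k/2}\ge cN(H_r/\sqrt\eps)^k.\qedhere
\]
\end{proof}

Since $H_r\ge1$, Theorem~\ref{thm:main} shows that no number of rounds reduces the number of calls for minimization problems below $c(L/\sqrt\eps)^{d-1}$. As its constants do not depend on~$r$, it also determines how many rounds are needed to reach this order.

\begin{corollary}\label{cor:rounds}
Consider minimization problems under the assumptions of Theorem~\ref{thm:main}, and fix a sufficiently large constant~$C_0$. The smallest number of rounds for which $C_0(L/\sqrt\eps)^{d-1}$ calls suffice in expectation is
\[
\log_2\log_2\Big(2+\frac{\alpha-1}\eps\Big)+O(1),
\]
where the last term is bounded in terms of $d$, $\bar\alpha$, and~$C_0$.
\end{corollary}
\begin{proof}
If $r\ge2$ and $2^{r+1}-4\ge\log_2R$, then $H_r\le2$, and part~(a) applies. Conversely, part~(b) requires $H_r=O(1)$, which implies $\min\{\log_2(1/\eps),\log_2R\}=O(2^r)$. Since $R\le\bar\alpha/\eps$, it follows that $\log_2(1+R)=O(2^r)$.
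\end{proof}

\section{Conclusion}

For minimization problems with a fixed number of objectives and $L\ge\log_2(1/\eps)$, we have determined the worst-case number of weighted sum calls needed to construct a convex approximation set, up to a constant factor, for every number of rounds and every bounded ratio of a black-box solver. Adaptivity halves the exponent of $1/\eps$, and the quality of the solver decides how much adaptivity this takes. An exact solver needs two rounds. An approximate solver can postpone revealing good solutions, and it needs a doubly logarithmic number of rounds.

Several questions remain open. For maximization problems, our upper bound spends one round on finding the scales of the objectives, so the exact dependence on $L$ for a given number of rounds is not settled. We also do not know whether deterministic algorithms can avoid the logarithmic factor in Corollary~\ref{cor:det}. Finally, we have not optimized the constants, which grow rapidly with~$d$. Algorithm~\ref{alg:sample} needs only linear programming and no vertex enumeration, so a computational comparison with the algorithm of \citet{HRT25} on parallel hardware is a natural next step.

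\end{document}
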